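# Recovering evolutionary trees from few sequence comparisons in the general Markov model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponent of the number of pairwise sequence comparisons needed to recover an evolutionary tree with $n$ leaves from sequences of sufficiently large polynomial length. A comparison returns the joint letter frequencies of two sequences. We consider the general Markov model on $r$ letters, with paralinear edge lengths at most $g$, and with all joint letter probabilities across an edge bounded below by a constant $p>0$. For an explicit exponent $\omega=\omega(r,g)<1$, we give a polynomial-time algorithm that makes $n^{1+\omega}\log^{O(1)}n$ comparisons. Whatever the alphabet size, $\omega=0$ if and only if $g\le\ln\sqrt2$. For larger $g$ and every $\delta>0$, we prove that $n^{1+\omega-\delta}$ comparisons do not suffice if $p$ is a small enough constant. For DNA, $\omega=(\gamma-1)^3/(\gamma^3-\gamma+1)$ when $\gamma=g/\ln\sqrt2>1$.

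## 1 Introduction

How much of the distance matrix does a tree-building algorithm have to read? The HGT/FP algorithm of Csűrös (2002) recovers a tree in the general Markov model in $O(n^2)$ time, from distances estimated on sequences of polynomial length. That paper closes with the expectation that substantially faster recovery is unlikely. There is a natural reason for this. Only short distances can be estimated reliably, and finding them seems to require a look at almost every pair of leaves.

This paper makes two contributions. First, we show that a polynomially small fraction of the pairs is enough, because the sampling errors in comparisons of distant leaves reveal which leaves are close. Second, we prove a lower bound with the same exponent. The exponent tends to 2 as the edges get longer. Hence no distance-based algorithm that succeeds on polynomial-length sequences can replace the running time of HGT/FP by $O(n^{2-\delta})$ for one $\delta>0$ and all model parameters.

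### 1.1 The general Markov model

Let $T$ be an evolutionary tree with $n$ leaves and unrooted binary topology $\Psi(T)$. At each site, the nodes receive labels $\xi_u\in\{1,\dots,r\}$ that form a Markov field on the tree (Steel 1994). The sample consists of the leaf labels at $\ell$ independent, identically distributed sites.

Put $m=r-1$. Let $\sigma_u\in\mathbb R^m$ be the vector of indicators of $\xi_u=1,\dots,\xi_u=m$, centered and multiplied by the inverse square root of its covariance matrix. Let $R_{uv}=\mathbb E\,\sigma_u\sigma_v^\top$. For node sets $N,N'$, write $R_{NN'}$ for the corresponding block matrix. Then $\|R_{uv}\|\le1$ and $\mathbb E[\sigma_u\mid\xi_v]=R_{uv}\sigma_v$, and $R_{uw}=R_{uv}R_{vw}$ whenever $v$ lies between $u$ and $w$. The paralinear distance (Lake 1994) is
$$D[u,v]=-\ln|\det R_{uv}|.$$
Every singular value of $R_{uv}$ is thus at least $e^{-D[u,v]}$.

Let $\mathcal T_n(g,p)$ be the class of trees in which every edge $uv$ of $\Psi(T)$ satisfies $D[u,v]\le g$ and $\mathbb P\{\xi_u=i,\xi_v=j\}\ge p$ for all $i,j$. Such an edge *forgets* with probability $p$: we may generate $\xi_v$ from $\xi_u$ so that, with probability $p$, it is drawn afresh from its marginal distribution. Consequently,
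$$\|R_{uv}\|\le1-p,\qquad D[u,v]\ge p,\qquad \operatorname{Cov}(\sigma_v\mid\xi_u)\succeq pI. \tag{1}$$

Throughout, $r,g,p$ are constants, $n$ is large, and $\log$ has base 2. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. Note that every branch at a node contains a leaf within $\log n+1$ edges.

### 1.2 Efficient evolutionary tree reconstruction

Erdős et al. (1999) showed that topologies can be recovered in polynomial time from sequences of polynomial length, and HGT/FP achieves this in quadratic time. When distances are exact, $O(n\log n)$ of them suffice (Hein 1989). See Devroye et al. (2024) for query bounds in latent tree models.

The closest earlier work is that of King et al. (2003), who gave a slightly subquadratic algorithm for estimated distances and nearly quadratic lower bounds. Those lower bounds concern an oracle that is accurate on short distances and uninformative on long ones. They do not cover distances computed from an actual sample, whose errors are correlated. Roch (2011) exploited this correlation to shorten the sequences needed below the Kesten–Stigum (1966) bound, with the whole matrix available. Brown and Truszkowski (2011) obtained subquadratic time in the two-state symmetric model with short edges, by hashing the sequences themselves.

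We take from Roch the idea of using correlated errors. We also use estimators based on flows (Evans et al. 2000; Mossel and Peres 2003), centroid search (Kannan et al. 1996), sketches combined by medians of means (Alon et al. 1999), and randomly shifted rounding (Saks and Zhou 1999).

### 1.3 Distance-based algorithms and the exponent

A *comparison* of two leaves returns the $r\times r$ table of their joint letter frequencies. As in Roch (2011), an algorithm is distance-based if it sees the sample only through these tables. It may be adaptive and randomized. One table determines the empirical Jukes-Cantor, LogDet and paralinear distances of the pair, so our lower bound applies to each of them.

Let $\gamma=g/\ln\sqrt2$. If $\gamma\le1$, put $\omega=0$. Otherwise let $\beta_j=\gamma/(\gamma-j)$ for integers $0\le j<\gamma$, let $\beta=\beta_1$, and define
$$W_{ij}=\beta_i\beta_j\,\beta^{m-i-j}-(\beta_i-1)(\beta_j-1),\qquad W=\min_{\substack{0\le i,j<\gamma\\ i+j\le m}}W_{ij},\qquad \omega=\frac1W. \tag{2}$$
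Then $W>1$, and $W\to1$ as $g\to\infty$. For $r=2,3,4$ the value of $\omega$ is, respectively,
$$\frac{\gamma-1}{\gamma},\qquad \frac{\gamma-1}{\gamma+1},\qquad \frac{(\gamma-1)^3}{\gamma^3-\gamma+1}.$$

For sufficiently large polynomial $\ell$, Theorem 1 in §3 recovers every tree of $\mathcal T_n(g,p)$ with $\tilde O(n^{1+\omega})$ comparisons. Theorem 2 in §4 shows that, when $\gamma>1$, no smaller exponent works for all constants $p>0$.

### 1.4 The distribution of the tables

Both proofs replace the tables by Gaussian variables. The lower bound needs this in total variation, since an algorithm sees the counts exactly.

Let $X\in\{0,1\}^d$, with $d=O(n^2)$, list the indicators of $\{\xi_u=i\}$ and $\{\xi_u=i,\xi_v=j\}$ over leaves, unordered leaf pairs, and $i,j\le m$. Its sum $X^{(\ell)}$ over the sites determines all tables.

**Lemma 1.** *Let $T\in\mathcal T_n(g,p)$, and let $G$ be Gaussian with the mean and covariance of $X^{(\ell)}$. If $\ell\ge n^c$ for a large enough constant $c$, then the total variation distance between $X^{(\ell)}$ and the nearest integer vector to $G$ is $O(1/n)$.*

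*Proof.* Let $\mu,\Gamma$ be the mean and covariance of $X$, and let $O^*$ hide fixed powers of $n$. We first show that every site distribution $\mathbb P'\ge\mathbb P/2$ satisfies
$$|\mathbb E'e^{\mathrm i\langle t,X\rangle}|\le1-\Omega(|t|^2/n^3)\qquad(t\in[-\pi,\pi]^d). \tag{3}$$
Write the expectation as $(1-\epsilon)e^{\mathrm i\phi}$. Then $\mathbb E|e^{\mathrm i\langle t,X\rangle}-e^{\mathrm i\phi}|^2\le4\epsilon$. Fix two leaves $u,v$. Given all other labels, each value of $(\xi_u,\xi_v)$ has probability at least $p^2$. Hence, for some labeling of the other leaves, all $r^2$ values $\psi(i,j)$ of $\langle t,X\rangle$ are within $O(\sqrt\epsilon)$ of $\phi$ modulo $2\pi$.

The coefficient of $\{\xi_u=i,\xi_v=j\}$ equals $\psi(i,j)-\psi(i,r)-\psi(r,j)+\psi(r,r)$, so it is $O(\sqrt\epsilon)$. The difference $\psi(i,r)-\psi(r,r)$ then shows that the coefficient of $\{\xi_u=i\}$ is $O(n\sqrt\epsilon)$. This proves (3). Letting $t\to0$ gives $\Gamma\succeq\Omega(n^{-3})I$.

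Take an integer vector $x=\ell(\mu+y)$ with $|y|\le\ell^{-2/5}$. Put $M(w)=\mathbb Ee^{w^\top(X-\mu)}$ and $w=\Gamma^{-1}y+\mathrm it$. Fourier inversion gives
$$\mathbb P\{X^{(\ell)}=x\}=(2\pi)^{-d}\int_{[-\pi,\pi]^d}M(w)^\ell e^{-\ell w^\top y}\,dt.$$
For $|t|\le\ell^{-2/5}$, Taylor expansion of $\ln M$ shows that the integrand is
$$\bigl(1+O^*(\ell^{-1/5})\bigr)\exp\bigl(-\tfrac\ell2y^\top\Gamma^{-1}y-\tfrac\ell2t^\top\Gamma t\bigr).$$
By Chebyshev's inequality, this range carries all but a fraction $O^*(\ell^{-1/5})$ of the Gaussian integral in $t$. For other $t$, apply (3) to the distribution tilted by $\Gamma^{-1}y$. The modulus of the integrand is at most $\exp(-\Omega(\ell^{1/5}/n^3))$ times its value at $t=0$, and this factor is less than $\ell^{-1}\det(2\pi\ell\Gamma)^{-1/2}$.

Thus $\mathbb P\{X^{(\ell)}=x\}$ is $1+O^*(\ell^{-1/5})$ times the density of $G$ at $x$. That density varies by a factor $1+O^*(\ell^{-2/5})$ on the unit cube around $x$. The remaining vectors $x$ have total probability $O^*(\ell^{-1/5})$, again by Chebyshev's inequality. □

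## 2 The algorithm

The algorithm grows a graph of *links* between nearby leaves. We describe its source of information in §2.1, the recovery of a connected set of leaves in §2.2, and the discovery of links in §2.3.

Set $H=\lceil\log n\rceil+2$, $\eta=n^{-c_1}$ and $s=c_2\ln n$, and assume $\ell\ge n^c$. The constants $c_1,c_2,c$ are chosen large, in this order. Bounds written $n^{O(1)}$ or $O(\log n)$ do not depend on them. A quantity is *negligible* if its size is at most $\eta n^{-4}$. Let $\hat R$ and $\hat D$ be defined like $R$ and $D$, with frequencies in place of probabilities.

### 2.1 Sketching with sampling errors

A *cell* is a set of leaves of one of two kinds.

- Two leaves $x,x'$ with a common neighbor $w$. Put $X=\{x'\}$ and $P=\{w\}$.
- Three leaves $x',x,x''$ adjacent, in this order, to consecutive nodes $w',w,w''$ of a path. Put $X=\{x',x''\}$ and $P=\{w',w''\}$.

The matrix $R_{XP}$ is the product of a block diagonal matrix of edge correlations and $R_{PP}\succeq pI$, so its inverse is bounded. The vector $\sigma_x-R_{xP}R_{XP}^{-1}\sigma_X$ is uncorrelated with $\sigma_P$. Its first coordinate has variance at least $p$ by (1). Scaling that coordinate to variance 1 gives a variable
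$$\zeta_e=\sum_{v\in e}q_v^\top\sigma_v$$
for the cell $e$, with bounded coefficients. Every leaf outside $e$ is separated from $e$ by a node of $P$. Therefore
$$\mathbb E\,\sigma_u\zeta_e=0\qquad(u\notin e). \tag{4}$$

To estimate the coefficients, choose behind each node of $P$ one leaf outside $e$, within distance $O(\log n)$. If $B$ is the set of these leaves, then $R_{xP}R_{XP}^{-1}=R_{xB}R_{XB}^{-1}$. Using $\hat R$ here and in the scaling gives estimates $\hat q_v$. The *sketch* of a leaf $u$ at $e$ is
$$\hat Z_{ue}=\sqrt\ell\sum_{v\in e}\hat R_{uv}\hat q_v .$$
It costs $O(1)$ comparisons. By (4) the signal cancels, and what remains is sampling error.

**Lemma 2.** *The sample can be coupled with centered Gaussian vectors $Z_{ue}$ satisfying*
$$\mathbb E\,Z_{ue}Z_{ve'}^\top=R_{uv}\,\mathbb E[\zeta_e\zeta_{e'}]+\mathbb E[\sigma_u\zeta_{e'}]\,\mathbb E[\sigma_v\zeta_e]^\top \tag{5}$$
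*so that, with probability $1-O(1/n)$, the following are all negligible: $\hat R_{uv}-R_{uv}$ and $\min(\hat D[u,v],20s)-\min(D[u,v],20s)$ for leaves $u,v$, and $\hat Z_{ue}-Z_{ue}$ for $u$ at distance at least $s$ from $e$.*

*Proof.* By Hoeffding's inequality we may assume that all frequencies are within $\epsilon=\ell^{-1/2}\ln n$ of their means. This gives the first two claims, and $\hat q_v-q_v=n^{O(1)}\epsilon$ for every choice of $B$. It also gives
$$\hat R_{uv}=\frac1\ell\sum_{\rm sites}\sigma_u\sigma_v^\top+O(\epsilon\|R_{uv}\|+\epsilon^2).$$
Hence $\hat Z_{ue}$ differs from $\ell^{-1/2}\sum_{\rm sites}\sigma_u\zeta_e$ by at most $n^{O(1)}((1-p)^{s/g}+\epsilon)$. By Lemma 1 and (4), these sums can be coupled, with error $O(\ell^{-1/2})$, to centered Gaussian vectors with covariances $\mathbb E[\sigma_u\sigma_v^\top\zeta_e\zeta_{e'}]$.

Generate the labels outward from a root. Because edges forget, the label of a leaf is determined by the random choices within distance $s/10$ of it, except with probability $e^{-\Omega(s)}$. Group the four objects $u,e,v,e'$ by joining those at distance less than $s/4$. The labels of the groups are independent up to total variation $e^{-\Omega(s)}$. No group contains both $u$ and $e$, or both $v$ and $e'$, and all four variables are centered. So the covariance equals (5) up to $e^{-\Omega(s)}$.

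The matrix in (5) is positive semidefinite, because it is the covariance of the products of Gaussian counterparts of $\sigma_u$ and $\zeta_e$. Couple the two Gaussian families through their covariance square roots, using $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$. □

The algorithm computes the three kinds of quantities in Lemma 2 and then rounds them to a grid of spacing $\eta$, with one uniformly random shift. All its decisions use the rounded values. There are $O(n^2)$ quantities, so with probability $1-O(1/n)$ the rounded values equal those of $R$, $\min(D,20s)$ and $Z$. From now on we analyze the run on these ideal values, with the shift fixed. Write $\bar D$ for the rounded, capped distance.

### 2.2 Recovering a linked set

A link is *valid* if it joins leaves at distance at most $5s$. Let $T|C$ denote the topology induced by a leaf set $C$.

**Lemma 3.** *If $C$ is connected by known valid links, then $O(|C|\log n)$ comparisons recover $T|C$, and each of its edge lengths to within $O(\eta)$.*

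*Proof.* Insert the leaves in an order in which each new leaf $w$ is linked to an earlier leaf $x$. Every edge of the current tree lies on the path of a link. So its length is at most $5s$, and at any internal node $y$ we can select a leaf within $5s+1$ in each of the three branches.

Compare these three leaves with $w$ and with each other. If all values of $\bar D$ are below $19s$, the four-point condition identifies the branch containing $w$. Otherwise $D[w,y]>5s\ge D[w,x]$, and $w$ is in the branch containing $x$. Choosing $y$ repeatedly as a centroid locates the edge for $w$ in $O(\log n)$ steps.

The three new lengths follow from the distances among $w$ and the selected leaves at the ends of that edge. These distances are at most $15s+2$, and errors do not accumulate. □

**Lemma 4.** *For every nonempty leaf set $N$ there are $\Omega(|N|/\log n)$ disjoint cells within distance $O(\log n)$ of $N$.*

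*Proof.* Root the tree at a leaf. From the neighbor of each $u\in N$, walk downward, always entering an internal child, and entering the one with fewer leaves if there are two. Stop at a node with two leaf children, or after three consecutive nodes with a leaf child. This finds a cell in $O(\log n)$ steps. Each cell is found from $O(\log n)$ starting points, since these are its near ancestors, and it overlaps $O(1)$ other cells. □

To *explore* a leaf $o$, compare it with all leaves, link it to those with $\bar D\le4s$, and permanently mark as *covered* those with $\bar D\le3s$. Then apply Lemma 3 to the leaves just linked. The resulting tree agrees with $T$ within distance $3s$ of $o$, so it shows all cells within distance $s$, with suitable sets $B$. Select a maximal disjoint family of these cells. Exploration costs $O(n\log n)$ comparisons.

### 2.3 Finding links

Let $C$ be a component of the link graph, and let $x$ be an endpoint of an edge of $T|C$. Let $N$ consist of the leaves of $C$ on the side of $x$ whose estimated distance from $x$ is at most $gH+1$. Let $y$ be one leaf on the other side within the same estimated distance. If $N\neq\emptyset$ and $y$ exists, then $(N,y)$ is a *probe*. Each leaf $u$ also gives a probe $(\{u\},u)$. A probe is *free* if $N$ has no covered leaf.

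For an integer $z\ge0$, define
$$\Gamma=R_{NN}+(2^z-1)I,\qquad A=\Gamma^{-1}R_{Ny}\,(R_{yN}\Gamma^{-1}R_{Ny})^{-1/2}.$$
For each cell $e$ in use, sample every uncovered leaf independently with probability $2^{-z}$. Put $\tilde Z_{ue}=2^zZ_{ue}$ for sampled leaves, and $\tilde Z_{ue}=0$ otherwise. The *reading* of a free probe at $e$ is $F_e=A^\top(\tilde Z_{ue})_{u\in N}\in\mathbb R^m$.

Figure 1 gives the algorithm. There $k=\lceil n^\omega\log^{c_3}n\rceil$ and $L=\lceil c_3\log n\rceil$ for a large constant $c_3$.

> **S1** Compare $\lceil2n^{1+\omega}\ln n\rceil$ random leaf pairs, and link those with $\bar D\le s$.
>
> **S2** Repeat S3–S7 for $\lceil\log n\rceil$ rounds.
>
> **S3** Recover each component by Lemma 3 and list its probes.
>
> **S4** For $z=0,\dots,H$, put $K=k2^z$ and perform S5–S7.
>
> **S5** While fewer than $LK$ new cells have been selected and some free probe has $|N|\ge2^z/4$, explore a leaf of $N$.
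>
> **S6** If there are fewer than $LK$ new cells, go to the next $z$. Otherwise form $L$ groups of $K$ new cells and take the readings of all free probes.
>
> **S7** For each pair of free probes from different components of S3, average $F_eF_e'^\top$ within each group and take entrywise medians over the groups. If some median exceeds $6/\sqrt K$ in absolute value, link a leaf of $N$ to a leaf of $N'$.
>
> **S8** If the link graph is connected, output the tree given by Lemma 3.

Figure 1: *The reconstruction algorithm.*

**Lemma 5.** *With probability $1-O(1/n)$, all links are valid, and S7 makes a link whenever $\|A^\top R_{NN'}A'\|_F>11m/\sqrt K$.*

*Proof.* Links from S1 and S5 are valid by construction. Consider one execution of S6, and condition on the history, assuming that its links are valid.

Only uncovered leaves are explored, so all selected cells are disjoint. Each sketched leaf is at distance more than $s$ from the cell. The leaves of a cell are covered before that cell is used. Hence the algorithm never uses both $Z_{ue}$ and $Z_{ve'}$ with $u\in e'$ and $v\in e$. By (4) and (5), the new columns $(Z_{ue})_u$, over uncovered $u$, are independent of one another and of the history, and each has covariance $R$.

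It follows that $(\tilde Z_{ue})_{u\in N}$ has covariance $\Gamma$. Thus $F_e$ has covariance $I$, and $\mathbb EF_eF_e'^\top=A^\top R_{NN'}A'$. Given the sampling, the readings are Gaussian. So the conditional second moment of an entry of $F_eF_e'^\top$ is at most three times the product of the two conditional variances. These variances are independent, since $N\cap N'=\emptyset$, and have mean 1. Each entry therefore has variance at most 3.

A group average errs by more than $4/\sqrt K$ with probability at most $3/16$, and the median does so with probability at most $n^{-5}$. We have $\Gamma\succeq pI$ by (1), and the singular values of $R_{Ny}$ are at least $n^{-O(1)}$. So rounding adds an error $n^{O(1)}\eta<1/\sqrt K$, except with exponentially small probability. This proves the second claim.

If S7 makes a link, then $\|A^\top R_{NN'}A'\|\ge K^{-1/2}\ge n^{-1/2}$. Since $\|A\|,\|A'\|\le p^{-1/2}$, some $u\in N$ and $v\in N'$ have $\|R_{uv}\|\ge n^{-O(1)}$. By (1) they are $O(\log n)$ apart. Both sets have diameter $O(\log n)$, so the link is valid. □

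## 3 Efficiency of the algorithm

We show that two neighboring clades are either large enough for S1 to find them, or correlated enough for S7 to find them. The argument has three steps: a reduction from clades to paths, a reduction from matrices to numbers, and an optimization that produces (2).

Let $N$ be a set of leaves in a clade with root $x$, and let $|y|$ be the number of edges from $x$ to $y$. Define
$$J=R_{xN}\Gamma^{-1}R_{Nx},\qquad M_y=(R_{xy}R_{yx})^{-1},\qquad P_u=\sum_{y\in[x,u]}2^{-|y|}M_y+2^{z-|u|}M_u,$$
where $[x,u]$ is the set of nodes on the path. The definition of $P_u$ makes sense for real $z$.

**Lemma 6.** $J\succeq\sum_{u\in N}2^{-|u|}P_u^{-1}$.

*Proof.* Fix $h\in\mathbb R^m$. Put $v_u=P_u^{-1}h$, $f_u=2^{-|u|}R_{xu}^{-1}v_u$, and $S=\sum_u2^{-|u|}h^\top P_u^{-1}h$. Then $f^\top R_{Nx}h=S$.

The vector $\sigma_x$ and the innovations $\sigma_y-R_{yy'}\sigma_{y'}$, where $y'$ is the parent of $y$, are uncorrelated and have covariances at most $I$. Expanding $\sum_uf_u^\top\sigma_u$ in them gives
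$$f^\top R_{NN}f\le\sum_y\Bigl|\sum_{u:\,y\in[x,u]}2^{-|u|}R_{xy}^{-1}v_u\Bigr|^2\le\sum_y2^{-|y|}\sum_{u:\,y\in[x,u]}2^{-|u|}v_u^\top M_yv_u .$$
The last step is the Cauchy–Schwarz inequality, since the inner weights sum to at most $2^{-|y|}$. Adding $2^z|f|^2$ yields $f^\top\Gamma f\le S$. Therefore $h^\top Jh\ge2f^\top R_{Nx}h-f^\top\Gamma f\ge S$. □

In the next definition and two lemmas, $\gamma>1$.

**Definition 1.** Let $0\le z\le a$. Numbers $0\le L_1\le\dots\le L_m$ are *$(a,z)$-admissible* if there are $0\le t_1\le\dots\le t_m\le a$ such that
$$\sum_{h\le d}\bigl(L_h+\min(t_h,a-z)\bigr)\le\gamma t_d\qquad(d=1,\dots,m). \tag{6}$$

**Lemma 7.** *Let $a=|u|$, $0\le z\le a$, and $\epsilon=m\log(m(a+2))$. If $P_u$ has eigenvalues $2^{\Lambda_1}\le\dots\le2^{\Lambda_m}$, then the numbers $L_h=\max(\Lambda_h-\epsilon,0)$ are $(a,z)$-admissible.*

*Proof.* Index the matrices on the path by depth. Then $I=M_0\preceq M_1\preceq\cdots$ and $\det M_t\le2^{\gamma t}$. In particular $\Lambda_h\ge0$.

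Write each of the $a+2$ summands of $P_u$ as a sum of $m$ matrices $vv^\top$. A vector arising at depth $t$ satisfies $vv^\top\preceq2^{-\min(t,a-z)}M_t$. The vectors $w=P_u^{-1/2}v$ satisfy $\sum ww^\top=I$. By the Cauchy–Binet formula, some $m$ of them have squared determinant at least $2^{-\epsilon}$. Order these by their depths $t_1\le\dots\le t_m$.

Since $|w_h|\le1$, the first $d$ of them span a squared volume at least $2^{-\epsilon}$. So $v_1,\dots,v_d$ span a squared volume at least $2^{\Lambda_1+\dots+\Lambda_d-\epsilon}$. On the other hand, $|M_{t_d}^{-1/2}v_h|^2\le2^{-\min(t_h,a-z)}$ for $h\le d$. Hadamard's inequality and $M_{t_d}\succeq I$ bound the same squared volume by $2^{\gamma t_d-\sum_{h\le d}\min(t_h,a-z)}$.

This is (6) for the $\Lambda_h$, with $\epsilon$ added on the right. Pass to the $L_h$, and reset $t_h=0$ wherever $L_h=0$. □

**Lemma 8.** *Let $\kappa>0$ and $a,b\ge0$. Suppose that for every $z\in[0,\min(a,b)]$ there are $(a,z)$-admissible $L_h$ and $(b,z)$-admissible $L'_h$ with $L_h+L'_{m+1-h}\ge\kappa+z$ for all $h$. Then $\kappa+a+b\ge W\kappa$.*

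*Proof.* Assume $\kappa=1$ and $a\le b$. We may truncate all $L_h,L'_h$ at $1+z$. Let
$$j=\lfloor\gamma a/(1+a)\rfloor\le j'=\lfloor\gamma b/(1+b)\rfloor<\gamma,$$
so that $1+a\ge\beta_j$ and $1+b\ge\beta_{j'}$. If $j+j'\ge m$, decrease these integers until their sum is $m$. Then $1+a+b\ge\beta_j+\beta_{j'}-1=W_{j'j}$. So assume $j'\le q:=m-1-j$.

*Step 1.* We claim that
$$\sum_hL_h\le\gamma a-(j+1)(a-z)\qquad\text{if }\ j(1+a)/\gamma\le z\le a. \tag{7}$$
If $t_{m-j}\ge a-z$, this follows from (6) with $d=m$. Otherwise (6) with $d=m-j$ bounds the sum of the first $m-j$ terms by $(\gamma-1)(a-z)$. The remaining terms sum to at most $j(1+z)\le\gamma z-j(a-z)$, which proves the claim. For the same $z$, it follows that
$$\sum_hL'_h\ge q(1+z)+e,\qquad\text{where } e=(j+1)(1+a)-\gamma a>0. \tag{8}$$

*Step 2.* We show that for some $i\in\{0,\dots,q\}$,
$$\gamma(b-\tau)\ge i(1+b),\qquad\text{where }\tau=\beta^{q-i}\bigl((\beta-1)e+1+a\bigr)-(1+a). \tag{9}$$
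Take $z=a$. By (8) and the truncation, the first $m-q+h$ terms of $L'$ sum to at least $e+h(1+a)$, for $h=0,\dots,q$. Define $\tau_0<\dots<\tau_q$ by
$$\gamma\tau_h=e+h(1+a)+\sum_{h'\le h}\min(\tau_{h'},b-a).$$
The function $t\mapsto\gamma t-\min(t,b-a)$ is increasing. So (6) and induction give $t'_{m-q+h}\ge\tau_h$, and in particular $b\ge\tau_q$.

Suppose $\tau_0\le b-a$, and let $i$ count the $\tau_h$ that exceed $b-a$. Then $\tau_0=(\beta-1)e$. For $1\le h\le q-i$ we have $\tau_h+1+a=\beta(\tau_{h-1}+1+a)$. Each later step adds $(1+b)/\gamma$. This gives (9).

Suppose instead $\tau_0>b-a$. Then $\gamma b\ge\gamma\tau_q>\gamma(b-a)+q(1+b)$. Hence $j'=q$, and $z'=q(1+b)/\gamma$ lies between $j(1+a)/\gamma$ and $a$. At $z=z'$, combine (8) with the analogue of (7) for $L'$:
$$q(1+z')+e\le\gamma b-(q+1)(b-z').$$
This says $b-z'\ge(\beta-1)e$, which is (9) with $i=q$.

*Step 3.* By (9), $i<\gamma$ and $1+a+b\ge a+\beta_i(1+\tau)$. For fixed $i,j$, the right side is an affine function of $a$. At $a=\beta_j-1$ we have $e=\beta_j$, and the function equals $W_{ij}$. If $j+1\ge\gamma$, the function is increasing, and we are done. Otherwise $a\le\beta_{j+1}-1$. At that endpoint $e=0$, and the function equals $W_{i,j+1}$. Both endpoint values are at least $W$. □

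**Theorem 1.** *For all $r\ge2$, $g>0$ and $p>0$, there is a constant $c$ such that the following holds. If $T\in\mathcal T_n(g,p)$ and $\ell\ge n^c$, then with probability $1-O(1/n)$ the algorithm of Figure 1 recovers $\Psi(T)$ in polynomial time using $\tilde O(n^{1+\omega})$ comparisons.*

*Proof.* By Lemma 4, each execution of S5 explores $\tilde O(k)$ leaves. Each execution of S6 uses $O(nLK2^{-z})=\tilde O(nk)$ sketches, except with exponentially small probability. Together with Lemma 3, this bounds the comparisons. All computations take polynomial time.

Root $\Psi(T)$ on an edge, and assume the conclusion of Lemma 5. Consider two disjoint clades whose roots are at most three edges apart, each contained in a component at the start of a round. We claim that they are in one component at its end.

Suppose they start in different components. Let $x$ be a child of the first root, or that root itself if it is a leaf. Define $x'$ likewise. There is a probe whose set $N$ lies below $x$ and contains all $V$ leaves within $H$ edges below $x$. Define $N'$ and $V'$ likewise.

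If $VV'\ge n^{1-\omega}$, then S1 has linked these two leaf sets, except with probability $n^{-4}$. We take a union bound over all pairs of nodes. If either probe ceases to be free during the round, the exploration responsible links both sets to one leaf. So assume that $VV'<n^{1-\omega}$ and that both probes stay free. They are then tested at every $z\le H$ with $2^z\le4V$.

The definition of $A$, with $R_{Ny}=R_{Nx}R_{xy}$, gives $R_{xN}AA^\top R_{Nx}=J$. Since $R_{NN'}=R_{Nx}R_{xx'}R_{x'N'}$, Lemma 6 yields
$$\|A^\top R_{NN'}A'\|_F^2\ge\sum_{u\in N,\,u'\in N'}2^{-|u|-|u'|}\operatorname{tr}\bigl(P_u^{-1}R_{xx'}P_{u'}^{-1}R_{x'x}\bigr). \tag{10}$$

Call a leaf $u$ below $x$ *shallow* if $|u|\le H$ and $2^{|u|}\le4V$. The weights $2^{-|u|}$ of all leaves below $x$ sum to 1. Leaves deeper than $H$ contribute at most $1/4$, and so do the other nonshallow leaves. Shallow leaves thus have weight at least $1/2$, and the same holds below $x'$.

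Fix shallow $u,u'$, with depths $a,b$. Subspaces of $\mathbb R^m$ of dimensions $h$ and $m+1-h$ intersect. Applying this to spans of leading eigenvectors shows that the trace in (10) is at least
$$e^{-10g}\,2^{-\Lambda_h-\Lambda'_{m+1-h}}\qquad\text{for every }h.$$
If $\gamma>1$, put $\kappa=\omega\log n+5/(W-1)$. Since $a+b\le(1-\omega)\log n+4$, we have $\kappa+a+b<W\kappa$. By Lemmas 7 and 8, some $z\le\min(a,b)$ makes the trace $\tilde\Omega(2^{-z}n^{-\omega})$. Rounding $z$ down preserves this bound. If $\gamma\le1$, then $M_y\preceq2^{|y|}I$, so at $z=0$ we have $P_u,P_{u'}\preceq(H+2)I$, and the same bound holds.

There are only $H+1$ values of $z$. Hence one value with $2^z\le4V$ makes (10) at least $\tilde\Omega(2^{-z}n^{-\omega})$. For large $c_3$ this exceeds $(11m)^2/K$, and S7 makes a link. The claim follows.

Finally, after round $t$ every clade with at most $2^t$ leaves lies in one component. To see this inductively, descend from its root to a leaf, always entering the larger child. The side clades and the last leaf each have at most $2^{t-1}$ leaves, and consecutive ones have roots at most three edges apart. The claim joins them all in round $t$. Thus S8 outputs $\Psi(T)$. □

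## 4 The lower bound

Let $\gamma>1$ and $\delta>0$, and let $\ell$ be bounded by a polynomial in $n$. We construct two known trees joined by one unknown edge. Each of the $m$ coordinates of $\sigma$ is made hard to observe on one side of that edge.

### 4.1 The model trees

Fix a small $\epsilon>0$. Every node has marginal distribution $\pi=(\pi_0,\dots,\pi_0,1-m\pi_0)$, where $\pi_0=\epsilon/(8m)$. For $d\le m$, let $\varphi_d$ have mean 0 and variance 1, vanish on letters below $d$, and be a negative constant on letters above $d$. These functions are orthonormal, and the square of that constant is at most $4\pi_0\le\epsilon/2$. After a rotation, we may take $\sigma_{u,d}=\varphi_d(\xi_u)$.

There are two kinds of edges. A *plain* edge copies the label with probability $\theta_0=e^{-g/(2m)}$ and otherwise draws it from $\pi$. It has $R=\theta_0I$ and length $g/2$. A *$d$-damping* edge has the reversible mutation matrix
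$$(1-\epsilon)\mathbf 1_{x=y}+\epsilon\pi(y)-(1-\epsilon-\theta)\varphi_d(x)\varphi_d(y)\pi(y),\qquad\theta=\frac{e^{-g}}{(1-\epsilon)^{m-1}}.$$
Its $(x,y)$ entry is at least $\epsilon\pi(y)/2$. Its matrix $R$ is diagonal, with $\theta$ in position $d$ and $1-\epsilon$ elsewhere, so its length is $g$.

Let $(i,j)$ attain the minimum in (2). For the rest of this section, replace $\gamma$ by $-2\log\theta$, also in $\beta_i,\beta_j,\beta$ and $W_{ij}$, but keep $\omega$ unchanged. For small $\epsilon$ we still have $\gamma>\max(1,i,j)$, and $1/W_{ij}\ge\omega-\delta/2$. Put
$$\kappa=\frac{\log n}{W_{ij}},\quad a=(\beta_j-1)\kappa,\quad t_d=(\kappa+a)(\beta^d-1),\quad b=\beta_i(\kappa+t_{m-i-j})-\kappa .$$
Then $\kappa+a+b=\log n$, and
$$\gamma a=j(\kappa+a),\qquad\gamma(t_d-t_{d-1})=\kappa+a+t_d,\qquad\gamma(b-t_{m-i-j})=i(\kappa+b). \tag{11}$$
Partition the coordinates into $I_0=\{1,\dots,m-i-j\}$, a set $I_1$ of size $j$, and a set $I_2$ of size $i$.

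A *block* consists of two complete binary trees of equal depth, whose roots are joined through a *midpoint* by two plain edges.

- A block of the first type has depth $a$. Its levels form $j$ equal stages, one of $d$-damping edges for each $d\in I_1$.
- A block of the second type has depth $b$. For $d\in I_0$, the edges between depths $t_{d-1}$ and $t_d$ are $d$-damping. The remaining levels form $i$ equal stages, one for each $d\in I_2$.

Stage lengths are rounded up, which affects only constant factors.

Take two *spines*, each a path of plain edges ending in leaves. Each inner spine node either carries a leaf on a plain edge, or is identified with a tip of a block. The first spine carries blocks of the first type, and the second those of the second type. Choose $t=O(\log n)$ with $\theta_0^t\le1/\ell$, and place the blocks more than $2t$ edges apart. With $n$ leaves in all, the spines can hold $n_1=\tilde\Omega(n2^{-a})$ and $n_2=\tilde\Omega(n2^{-b})$ blocks. These two independent trees form the *null model*, whose expectation is $\mathbb E_0$.

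For midpoints $\alpha$ and $\alpha'$ of the first and second types, let $T_{\alpha\alpha'}$ result from joining them by a plain edge and suppressing all other midpoints. These trees have distinct topologies and lie in $\mathcal T_n(g,p)$ for a constant $p>0$. The site distribution of $T_{\alpha\alpha'}$ has density
$$1+\theta_0\,\sigma_\alpha^\top\sigma_{\alpha'} \tag{12}$$
with respect to the null model. This density lies between two positive constants. Below, $R$ always refers to the null model.

### 4.2 The effect of the hidden edge

A *feature* is a variable $\sigma_{u,d}$ or $\sigma_{u,d}\sigma_{v,e}$, for distinct leaves $u,v$. The table of $u,v$ is an invertible affine function of the sample averages of the features involving only these leaves. A linear combination of features has the form
$$Q=\sum_uq_u^\top\sigma_u+\sum_{u<v}\sigma_u^\top q_{uv}\sigma_v,\qquad q_{vu}=q_{uv}^\top .$$

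**Lemma 9.** *In the null model, and in any forest obtained from it by cutting subtrees back to their roots,*
$$\operatorname{Var}Q=\Omega\Bigl(|q|^2+\sum_u\mathbb E\Bigl|\sum_{v\ne u}q_{uv}\sigma_v\Bigr|^2\Bigr).$$

*Proof.* Condition on the internal labels, and write $\sigma_u=\mu_u+\nu_u$, where $\mu_u$ is the conditional mean. The $\nu_u$ are conditionally independent and centered, with covariances at least $pI$. The terms $\nu_u^\top(q_u+\sum_vq_{uv}\mu_v)$ and $\nu_u^\top q_{uv}\nu_v$ are conditionally orthogonal. Since $\mathbb E\mu_v=0$,
$$\operatorname{Var}Q\ge p\sum_u\Bigl(|q_u|^2+\mathbb E\Bigl|\sum_vq_{uv}\mu_v\Bigr|^2\Bigr)+p^2\sum_{u<v}\|q_{uv}\|_F^2 .$$
Finally, $\mathbb E|\sum_vq_{uv}\sigma_v|^2\le\mathbb E|\sum_vq_{uv}\mu_v|^2+\sum_v\|q_{uv}\|_F^2$. □

Fix $\alpha,\alpha'$. Let $\mathcal A$ contain the leaves of the block of $\alpha$, and the leaves on or attached to its spine within $t$ steps. Define $\mathcal A'$ likewise. A feature is *allowed* unless it has one leaf in each set. Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of the allowed features in the null model and in $T_{\alpha\alpha'}$. Lemma 9 gives $\Sigma_0\succeq\Omega(1)I$. By (12), $\Sigma_1\asymp\Sigma_0$, meaning that each is at most a constant multiple of the other.

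For each coordinate $d$, define a matrix $U_d$ with rows indexed by features. Its rows lie in the span of the $\sigma_{v,e}$, with the inner product given by $\mathbb E_0$. The row of a one-leaf feature is zero. The row of $\sigma_{u,e}\sigma_{v,f}$ is
$$R_{\alpha u}[d,e]\,\sigma^\circ_{v,f}+R_{\alpha v}[d,f]\,\sigma^\circ_{u,e},$$
where $\sigma_v^\circ=0$ for leaves in the block of $\alpha$, and $\sigma_v^\circ=\sigma_v$ otherwise. Define $V_d$ in the same way from $\alpha'$.

**Lemma 10.** *The means of the allowed features differ between the two models by $O(1/\ell)$. Up to an error $O(1/\ell)$ in each entry,*
$$\Sigma_1=\Sigma_0+\Delta+\theta_0\sum_{d=1}^m(U_dV_d^\top+V_dU_d^\top),$$
*where $\Delta$ is symmetric and has rank at most $2m$.*

*Proof.* In the null model, cut each spine edge that redraws its label. Given the cuts, the resulting pieces are independent. Write $u\sim v$ if $u,v$ are in one piece. Let $\mathcal F$ be the event that the piece of $\alpha$ has a leaf outside $\mathcal A$, or that of $\alpha'$ has a leaf outside $\mathcal A'$. Then $\mathbb P\{\mathcal F\}\le4/\ell$. Outside $\mathcal F$, no allowed feature meets both pieces. With (12), this proves the claim about means.

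For allowed features $\Phi,\Phi'$, we must evaluate $\theta_0\mathbb E_0[\Phi\Phi'\sigma_\alpha^\top\sigma_{\alpha'}]$. Given the cuts, a piece containing only one of the centered factors makes the expectation zero. Outside $\mathcal F$, and up to exchanging $\Phi$ and $\Phi'$, two cases remain.

In the first, all leaves of $\Phi$ are in the piece of $\alpha$, and all leaves of $\Phi'$ are in that of $\alpha'$. The two trees are independent, so this case contributes the inner product of a vector in $\mathbb R^m$ depending on $\Phi$ with one depending on $\Phi'$. These terms form $\Delta$.

In the second, $\Phi=\sigma_{u,e}\sigma_{v,f}$ and $\Phi'=\sigma_{x,e'}\sigma_{y,f'}$, and the event $\mathcal E=\{u\sim\alpha,\ x\sim\alpha',\ v\sim y\}$ occurs. Outside $\mathcal F$, the event $\mathcal E$ forces these three pieces to be distinct. If the three paths are node-disjoint, the contribution is
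$$\theta_0\sum_dR_{\alpha u}[d,e]\,R_{\alpha'x}[d,e']\,R_{vy}[f,f']+O(1/\ell).$$
If the paths meet, or $v$ is in the block of $\alpha$, or $y$ is in the block of $\alpha'$, then $\mathcal E\subseteq\mathcal F$. In that case both the contribution and the displayed sum are $O(\mathbb P\{\mathcal E\})=O(1/\ell)$. Summing over the orders of the factors gives the stated terms. □

Let $\lambda_d(h)=R_{\alpha y}[d,d]$ for a node $y$ at depth $h$ in the block of $\alpha$.

**Lemma 11.** *For every depth $h$ in the block, $U_dU_d^\top\preceq\tilde O(2^h\lambda_d(h)^2)\,\Sigma_0$. For each feature, the squared norms of its rows in $U_d$, summed over all choices of $\alpha$, total $O(\lambda_d(a)^2)$. The corresponding statements hold for $V_d$.*

*Proof.* Take the nodes at depth $h$ that are off the path from $\alpha$ to the spine, and the roots of the subtrees that leave this path at depth $h$ or more. Delete all their proper descendants. Given a combination $Q$ of allowed features, let $Q'$ be its conditional expectation given the remaining labels.

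Then $\operatorname{Var}Q'\le\operatorname{Var}Q$, and $Q'$ is, up to a constant, a combination of features of the pruned forest. For a new leaf $y$ and a leaf $v$ outside the block, its coefficient is $q'_{yv}=\sum_{u\text{ below }y}R_{yu}q_{uv}$. Therefore
$$U_d^\top q=\sum_uR_{\alpha u}[d,d]\Bigl(\sum_{v\ne u\text{ outside the block}}q'_{uv}\sigma_v\Bigr)_d ,$$
where $u$ ranges over the leaves of the pruned forest.

The pruned block has $O(2^h+\log n)$ leaves, and $\mathcal A$ has $O(\log n)$ others. Each has $R_{\alpha u}[d,d]\le\lambda_d(h)$. For leaves outside $\mathcal A$, this bound gains a factor $1/\ell$. Hence $\sum_uR_{\alpha u}[d,d]^2=\tilde O(2^h\lambda_d(h)^2)$.

One edge separates the leaves of the block from the others, so functions of the two sets have correlation at most $1-p$ in absolute value. The second moment of each inner sum is thus at most $p^{-1}\mathbb E_0|\sum_{v\ne u}q'_{uv}\sigma_v|^2$. The Cauchy–Schwarz inequality and Lemma 9 give the first claim.

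For the second claim, a row involving $u,v$ has squared norm at most $2R_{\alpha u}[d,d]^2+2R_{\alpha v}[d,d]^2$. Every path from $\alpha$ to a leaf passes through depth $a$, and each leaf lies in at most one of the sets $\mathcal A$. □

### 4.3 Adaptive comparisons

**Lemma 12.** *Let $\Sigma\succeq\Omega(1)I$ have dimension $n^{O(1)}$, and suppose $XX^\top\preceq O(1)\Sigma$. Consider two Gaussian vectors with equal means and covariances $\Sigma$ and $\Sigma+XY^\top+YX^\top$. An algorithm reads coordinates adaptively, and the set $E$ it reads always satisfies $\sum_{e\in E}|Y_e|^2\le\nu=o(1)$, where $Y_e$ is a row of $Y$. Then the two distributions of its transcript have total variation distance $O(\sqrt{\nu\log n})$.*

*Proof.* Fix the algorithm's random choices, subtract the mean, and take expectations under the first distribution. Order $E$ as it is read, and let $\Sigma_{EE}=CC^\top$ be the Cholesky factorization. Let $w$ be $C^{-1}$ times the vector of observations. Put
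$$\tilde X=C^{-1}X_E,\qquad\tilde Y=C^{-1}Y_E,\qquad K=\tilde X\tilde Y^\top+\tilde Y\tilde X^\top .$$
Then $\|\tilde X\|=O(1)$, $\|\tilde Y\|_F^2=O(\nu)$, and $\|K\|\le1/2$. The log-likelihood ratio of the transcript is
$$\tfrac12\ln\det(I+K)+\tfrac12w^\top\bigl((I+K)^{-1}-I\bigr)w\le\tfrac12(\operatorname{tr}K-w^\top Kw)+|Kw|^2 .$$

Given the past, the next entry of $w$ is standard normal, and the next rows of $\tilde X,\tilde Y$ are determined. So $x=\tilde X^\top w$ and $y=\tilde Y^\top w$ are final values of martingales. It follows that $\mathbb E\,w^\top Kw=2\mathbb E\langle x,y\rangle=\mathbb E\operatorname{tr}K$, and that $\mathbb E|y|^2=O(\nu)$. Moreover,
$$|Kw|^2\le2|\tilde Xy|^2+2|C^{-1}Y_Ex|^2\le O(|y|^2)+O(\nu)\max_{e}\frac{\langle Y_e,x\rangle^2}{|Y_e|^2},$$
where the maximum is over all nonzero rows of $Y$.

Each $\langle Y_e,x\rangle/|Y_e|$ is a sum of conditionally Gaussian increments with total conditional variance $O(1)$. It is therefore sub-Gaussian, and the maximum has expectation $O(\log n)$. The Kullback–Leibler divergence is $O(\nu\log n)$, and Pinsker's inequality finishes the proof. □

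**Theorem 2.** *Let $r\ge2$, $g>\ln\sqrt2$ and $\delta>0$. There are constants $p>0$ and $c$ such that, for every fixed $c'\ge c$ and $n^c\le\ell\le n^{c'}$, the following holds. Every distance-based algorithm that makes at most $n^{1+\omega-\delta}$ comparisons has success probability $o(1)$ on some tree of $\mathcal T_n(g,p)$.*

*Proof.* We may assume $\delta<\omega$. If the algorithm outputs the topology of $T_{\alpha\alpha'}$, let it make one more comparison, between the two corresponding blocks. It now makes $O(n^{1-\delta/2}2^\kappa)$ comparisons, and it succeeds on $T_{\alpha\alpha'}$ only if it compares a leaf of $\mathcal A$ with a leaf of $\mathcal A'$.

By Lemma 1, at a cost $o(1)$ in probability, we may replace the feature sums divided by $\sqrt\ell$ with a Gaussian vector of the same mean and covariance. A comparison of $u,v$ is answered by reading the coordinates involving only $u,v$, converting them to counts, and rounding.

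We next write the sum in Lemma 10 as $XY^\top+YX^\top$. Lemma 11 and (11) give the following bounds.

| $d$ in | First factor | Depth $h$ | Its bound relative to $\Sigma_0$ | Second factor | Its squared row norms, summed over blocks |
|---|---|---|---|---|---|
| $I_0$ | $V_d$ | $t_d$ | $\tilde O(2^{-\kappa-a})$ | $U_d$ | $O(1)$ |
| $I_1$ | $V_d$ | $0$ | $\tilde O(1)$ | $U_d$ | $O(2^{-\kappa-a})$ |
| $I_2$ | $U_d$ | $0$ | $\tilde O(1)$ | $V_d$ | $O(2^{-\kappa-b})$ |

Divide each first factor by the square root of its bound, and multiply the second factor by that root and by $\theta_0$. Concatenate the first factors into $X$ and the second factors into $Y$. Then $XX^\top\preceq m\Sigma_0$. For every feature $\Phi$,
$$\frac1{n_1n_2}\sum_{\alpha,\alpha'}|Y_\Phi|^2=\tilde O\Bigl(\frac{2^{-\kappa-a}}{n_1}+\frac{2^{-\kappa-b}}{n_2}\Bigr)=\tilde O\Bigl(\frac1{n2^\kappa}\Bigr). \tag{13}$$
Applying Lemma 11 to the second factors, at depths $0$, $a$ and $b$ respectively, also gives $YY^\top\preceq\tilde O(2^{-\kappa})\Sigma_0$. Since $\Sigma_1\asymp\Sigma_0$, Lemma 10 now implies $\Sigma_*:=\Sigma_0+\Delta\asymp\Sigma_0$.

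For a pair $\alpha,\alpha'$, *interrupt* the algorithm just before a comparison that is between $\mathcal A$ and $\mathcal A'$, or that would raise $\sum|Y_\Phi|^2$, over the features read, above $\nu=n^{-\delta/4}$. Until then it reads only allowed features.

Run the algorithm on the Gaussian version of the null model. This run does not depend on $\alpha,\alpha'$. Each comparison lies between $\mathcal A$ and $\mathcal A'$ for at most one of the $n_1n_2=\tilde\Omega(n2^\kappa)$ pairs. By this fact, (13) and Markov's inequality, the probability of interruption, averaged over pairs, is $\tilde O(n^{-\delta/4})$. Fix a pair for which it is $o(1)$.

We change the distribution of the allowed coordinates in three steps.

1. Replace $\Sigma_0$ by $\Sigma_*$. After a common linear transformation, both distributions have independent coordinates. They differ only in at most $2m$ variances, each by a factor between positive constants. Events of probability $o(1)$ therefore keep probability $o(1)$.
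2. Add $XY^\top+YX^\top$ to the covariance. By Lemma 12, the probability of interruption changes by $o(1)$.
3. Pass to the mean and covariance of $T_{\alpha\alpha'}$. By Lemma 10, each mean changes by $O(\ell^{-1/2})$ and each covariance entry by $O(1/\ell)$. The dimension is $O(n^2)$ and $\Sigma_1\succeq\Omega(1)I$, so the total variation distance is $o(1)$.

Thus on $T_{\alpha\alpha'}$ the algorithm is interrupted with probability $o(1)$. Every successful run is interrupted, which proves the theorem. □

## 5 Concluding remarks

The quadratic exponent of HGT/FP cannot be lowered uniformly over the general Markov model by any distance-based method that succeeds on polynomial-length sequences. For fixed parameters, however, most pairs of sequences never need to be compared. The threshold $\ln\sqrt2$ for a nearly linear number of comparisons does not grow with the alphabet. The trees of §4 show why: an edge can spend almost its whole length on one coordinate, and successive stages can hide the coordinates one at a time.

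Several questions remain. Our algorithm saves comparisons, but we have not shown that its running time is subquadratic. It also knows $g$ and $p$, uses whole frequency tables, and needs sequences whose polynomial length we have not optimized. The exponent may be larger for algorithms that see only LogDet or paralinear distances. Finally, $p$ depends on $\delta$ in Theorem 2, so the exact exponent for one prescribed value of $p$ is open.
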